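# Unregularized Descent on a Bounded Loss Learns Noisy Halfspaces at the Optimal Rate under Isotropic Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause and Singer proposed to protect boosting from label noise by descending a bounded, non-convex loss, the difference of two logistic losses. We determine how accurate the resulting classifier is. Suppose that $m$ instances are drawn from an isotropic log-concave distribution on $\mathbb R^n$ and labeled by a halfspace through the origin. Each label is flipped with an instance-dependent probability no larger than the nominal noise rate of the loss, a constant below $1/2$. An adversary then flips a fraction $\xi$ of the labels. We prove that gradient descent from the origin, with a fixed stable step size and without regularization or early stopping, reaches error $O(n/m+\xi)$ in polynomially many steps and keeps it forever. The bound has no logarithmic factor. For uniform noise of rate $p$ and $\xi=0$ it is $O(n/((1-2p)^2m))$, which is minimax optimal. For Gaussian instances with uniform noise we find the exact noise rate at which the error jumps from $O(n/m)$ to $\Omega(\sqrt{n/m})$. Finally, on generic samples and from almost every starting point, the iterates either converge or tend in direction to the hard-margin SVM of the examples that they classify correctly.

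## 1. Introduction

We study how to learn a linear classifier $\mathrm{sign}(\lambda\cdot x)$, $\lambda\in\mathbb R^n$, from a sample $\{(x_i,y_i)\}_{i=1}^m$ in which some labels are wrong. Boosting and logistic regression minimize a convex function of the margins $y_i\lambda\cdot x_i$. A mislabeled example far from the boundary then retains a large weight, and even random noise can ruin the result [14]. Krause and Singer [11] therefore proposed the bounded *logistic difference* loss, which we normalize as

$$\ell(z)=\frac1\mu\Big(\ln(1+e^{-z})-\ln(1+e^{-z-\mu})\Big).\tag{1}$$

Up to an affine map, it is the negative log-likelihood of a logistic model whose labels are flipped at the *nominal rate* $p_\mu=1/(1+e^\mu)$. Their algorithm for this loss, LLD, is a leveraging algorithm in the sense of [8]. Its parallel version is gradient descent.

On Gaussian data with flipped labels LLD was much more accurate than boosting. The analysis in [11] does not account for this. It shows that the values of the loss converge, and it bounds the generalization error in terms of $\|\lambda\|$, which the algorithm does not control. As $\|\lambda\|$ grows the loss turns into the 0-1 error, and one may expect descent to get stuck.

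In this work we show that, for isotropic log-concave instances and a target through the origin, descent does not get stuck before it is statistically optimal. Suppose that the labels are flipped at a rate $p\le p_\mu$, and that an adversary flips a further fraction $\xi$. With probability $1-\delta$, *all* iterates of gradient descent after a polynomial time have noise-free error

$$O\!\left(\frac{n+\ln(1/\delta)}{h^2m}+\frac{\xi\ln(2/h)}{h}\right),\qquad h=1-2p .$$

The constant depends only on upper bounds for $\mu$ and the step size. The same holds for instance-dependent (Massart) noise of rate at most $p$, with a constant that also depends on $p$. The limit $\mu=0$, which is the sigmoid loss, is included and needs no knowledge of $p$.

The model and the algorithms are described in Sec. 2. In Sec. 3 we compare the empirical loss with its expectation at every distance from the target. The main theorem is proved in Sec. 4. The point of the proof is that the norm of $\lambda$ cannot outrun its direction, so the iterates reach the rugged part of the loss only where it is too late to do harm.

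In Sec. 5 we show that the bound is optimal for $\xi=0$, and we locate the limit of the method. For Gaussian instances and uniform noise, the error is $O(n/m)$ below, and $\Omega(\sqrt{n/m})$ above, the noise rate

$$p^*_\mu=\frac{2A_\mu}{\mu^2+4A_\mu},\qquad A_\mu=\int_0^\mu\ln(1+e^{-r})\,dr .\tag{2}$$

Smooth convex losses, including the log-loss of boosting, obey the slow lower bound at every positive noise rate. In Sec. 6 we identify the limiting classifier.

Our results have limits. They cover the sequential version of LLD only when $m$ is exponential in $\sqrt n$. They do not cover the EM-based algorithm of [11], or the critical case $p=p_\mu^*$.

Several lines of earlier work are close to ours. Efficient learning of noisy halfspaces under log-concave distributions has relied mainly on *localization*, in which the learner restricts the sample to a prescribed sequence of shrinking bands [3, 2]. The best sample bounds of this kind that we know are $n/\epsilon$ times logarithmic factors, for Massart noise [19, 20] and for adversarial noise [17]. Bounds without logarithms were known for noise-free data [3] and for inefficient estimators [21]. To our knowledge, ours is the first for an efficient algorithm in either noise model. It also shows that a bounded loss localizes by itself. By comparison, the guarantee in [9] for gradient descent on the logistic loss under adversarial noise is of order $\sqrt\xi$, up to logarithms.

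The closest work is by Diakonikolas et al. [5, 6]. They minimize a sigmoid loss on the unit sphere, at a temperature tuned to the desired accuracy, with a sample size that has a higher power of $1/\epsilon$. We take from them the use of two-dimensional marginals, and the idea that the expected gradient is large outside a narrow cone around the target. Mei et al. [16] analyze non-convex losses on a fixed ball, whereas the fast rate requires the norm to grow with $m$. Soudry et al. [18] proved convergence to the SVM for separable data. Directional convergence of gradient *flow* is known for homogeneous networks [10] and, recently, for all definable losses [7]. These results do not identify the limit for a bounded loss on non-separable data. Our way of discarding unstable limits follows the idea of [12].

## 2. A Label Noise Model

### 2.1. The Probabilistic Model

We fix $K\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

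Let $n\ge2$. We assume that the projection of $x$ on every two-dimensional subspace has a density $f$ with

$$K^{-1}\,\mathbf 1[\|v\|\le 1/K]\ \le\ f(v)\ \le\ Ke^{-\|v\|/K}.\tag{3}$$

Every isotropic log-concave distribution satisfies (3) with an absolute $K$ (see [15]).

The target is a unit vector $u$. We write

$$s=u\cdot x,\qquad z=\lambda\cdot x,\qquad \zeta=\mathrm{sign}(s)\,z,\qquad \mathrm{err}(\lambda)=P(\zeta\le0).$$

The examples are independent. The label $y$ is $\mathrm{sign}(s)$, flipped with probability $p(x)$. We assume that $h(x)=1-2p(x)$ lies in $[h,Kh]$ for some $h\in(0,1]$. Uniform noise satisfies this for every $K$. Arbitrary noise with $p(x)\le(1-h)/2$ satisfies it for $K\ge1/h$. Finally, an adversary who sees the whole sample flips at most $\xi m$ labels.

To measure the distance from $\lambda$ to the point at infinity in direction $u$, we map $\lambda$ to the unit sphere of $\mathbb R^{n+1}$:

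$$\sigma(\lambda)=(1+\|\lambda\|^2)^{-1/2},\qquad\bar\lambda=(\sigma\lambda,\sigma),\qquad \Delta(\lambda)=\|\bar\lambda-(u,0)\| .$$

Note that $\sigma\le\Delta\le2$.

**Lemma 2.1:** *For every $\lambda$, all $b_1,b_2$ in the unit ball and all $\omega\in(0,1]$,*

$$E\exp\!\Big(-\omega|z|+\frac{|b_1\cdot x|+|b_2\cdot x|}{4K}\Big)\le \frac{C\sigma}\omega,\tag{4}$$

$$P(\zeta\le1)\ge c\Delta,\qquad \mathrm{err}(\lambda)\le E\min(1,e^{-\zeta})\le C\Delta,\tag{5}$$

$$E\big[\,|s|\,\mathbf 1[|z|\le1]\,\big]\ge c\,\sigma\,\Delta(\lambda)\Delta(-\lambda).\tag{6}$$

**Proof:** The integrand in (4) is at most $\sum_j\exp(-\omega|z|+|b_j\cdot x|/2K)$. Integrating the $j$th term in a plane that contains $\lambda$ and $b_j$ gives at most $C\min(1,1/(\omega\|\lambda\|))$.

Let $\theta$ be the angle between $\lambda$ and $u$, with $\theta=\pi/2$ if $\lambda=0$. Then $c(\theta+\sigma)\le\Delta\le\theta+2\sigma$. By (3) we have $c\theta\le P(\zeta\le0)\le C\theta$ and $P(|z|\le1)\ge c\sigma$. Together with $Ee^{-|z|}\le C\sigma$, this gives (5).

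For (6), use coordinates $(v_1,v_2)$ in a plane containing $\lambda$ and $u$, with $v_1$ along $\lambda$. On the rectangle $|v_1|\le\sigma/2K$, $|v_2|\le1/2K$ we have $|z|\le1$ and $f\ge1/K$. The average of $|s|=|v_1\cos\theta+v_2\sin\theta|$ over this rectangle is at least $c(\sigma|\cos\theta|+\sin\theta)$. It remains to note that $\Delta(\lambda)^2\Delta(-\lambda)^2=4(\sigma^2\cos^2\theta+\sin^2\theta)$. ∎

### 2.2. The Expected Loss

Let $0\le\mu\le K$. The loss (1) is the average of $1/(1+e^{z+r})$ over $r\in[0,\mu]$, which also defines it for $\mu=0$. It decreases from 1 to 0. The weight $w=-\ell'$ is a probability density with mean $-\mu/2$, and it satisfies

$$ce^{-|z|}\le w(z)\le Ce^{-|z|},\qquad |w'|\le w .$$

Put $k(z)=(w(z)+w(-z))/2$ and $\beta=\tanh(\mu/2)=1-2p_\mu$. Since $w(-z)/w(z)=(1+e^{z+\mu})/(e^z+e^\mu)$, we have

$$y\,w(yz)=k(z)\big(y-\beta\tanh(z/2)\big),\qquad y=\pm1.\tag{7}$$

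Define $h_\mu$ by

$$\int_0^\infty k(z)\,z\,\big(h_\mu-\beta\tanh(z/2)\big)\,dz=0 .\tag{8}$$

Then $c\beta\le h_\mu\le\beta$. If $\mu>0$ and $Z$ has density $w$, then (8) says that $h_\mu E|Z|=\mu/2$. Also $E\max(Z,0)=\int_0^\infty\ell=A_\mu/\mu$. Hence $h_\mu=1-2p_\mu^*$. For the value $\mu=4$ used in [11], $p_\mu\approx0.018$ and $p_\mu^*\approx0.084$.

Until the end of Sec. 4 we assume one of the following.

**(A)** $h\ge\beta$, so that the noise never exceeds the nominal rate.

**(B)** $x\sim N(0,I)$ and $h\ge(1+1/K)h_\mu$.

Let $L(\lambda)=E\,\ell(y\lambda\cdot x)$, $G=-\nabla L$ and $L_*=P(y\ne\mathrm{sign}(s))$. All three refer to the labels before the adversary acts.

**Lemma 2.2:** *For every $\lambda$,*

$$G(\lambda)\cdot u\ge ch\,\sigma\,\Delta(\lambda)\Delta(-\lambda),\qquad |G(\lambda)\cdot\lambda|\le Ch\sigma,\tag{9}$$

$$ch\Delta(\lambda)\le L(\lambda)-L_*\le Ch\Delta(\lambda),\tag{10}$$

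$$ch\Delta(-\lambda)\le 1-L_*-L(\lambda)\le Ch\Delta(-\lambda).\tag{11}$$

**Proof:** By (7),

$$G=E\big[k(z)\big(h(x)\,\mathrm{sign}(s)-\beta\tanh(z/2)\big)x\big].$$

Under either assumption $\beta\le Ch$. This gives the second part of (9), by (4), and the upper bound in

$$ch\,E\big[|s|\,\mathbf 1[|z|\le2]\big]\ \le\ G\cdot u\ \le\ Ch\,E\big[|s|e^{-|z|}\big].\tag{12}$$

Under (A) the lower bound holds because the integrand of $G\cdot u$ is at least $h\,k(z)|s|(1-|\tanh(z/2)|)$.

Under (B) we have $E[s\mid z]=az$ for some constant $a$. By Jensen's inequality,

$$E\big[k(z)\big(h_\mu|s|-\beta s\tanh(z/2)\big)\big]\ \ge\ |a|\,E\big[k(z)|z|\big(h_\mu-\beta\tanh(|z|/2)\big)\big].$$

The right side is non-negative. This is trivial if $\lambda=0$ or $\mu=0$. Otherwise the integrand in (8) changes sign once, from positive to negative, while the density of $|z|$ is decreasing. Thus $G\cdot u\ge(h-h_\mu)E[k(z)|s|]$, which proves (12). With (6) we obtain (9).

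By dominated convergence, $L(\lambda)-L_*=\int_0^\infty G(\lambda+ru)\cdot u\,dr$. We insert (12) and substitute $v=\zeta+r|s|$. The lower bound becomes $ch$ times the expected length of $[\zeta,\infty)\cap[-2,2]$, which is at least $chP(\zeta\le1)$. The upper bound becomes at most $ChE\min(1,e^{-\zeta})$. Now (5) gives (10). Integrating over $r<0$ gives (11) in the same way. ∎

### 2.3. Leveraging Steps

Let $\hat L(\lambda)=\frac1m\sum_i\ell(y_i\lambda\cdot x_i)$ be the loss on the final labels, and let $\hat G=-\nabla\hat L$. Let $\hat L_*$ be the fraction of final labels that disagree with the target. For a sequence $\lambda_t$ we write $d_t=\lambda_{t+1}-\lambda_t$ and $g_t=\|\hat G(\lambda_t)\|$.

For $\kappa\in(0,1]$ and $\eta>0$, we call $\lambda_t$ a *$(\kappa,\eta)$-descent sequence* if $\|\lambda_0\|\le K$ and, for all $t$,

$$\hat L(\lambda_t)-\hat L(\lambda_{t+1})\ge\max\Big(\kappa g_t\|d_t\|,\ \frac\eta2g_t^2\Big),\qquad\|d_t\|\le K(1+\|\lambda_t\|).\tag{13}$$

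The gradient of $\hat L$ is Lipschitz with constant $\Lambda=\sup|\ell''|\cdot\|\frac1m\sum_ix_ix_i^T\|$. We call a step size $\eta$ *stable* if $\eta\Lambda<1$ and $\eta\le K$. Gradient descent, $d_t=\eta\hat G(\lambda_t)$, with a stable step size satisfies (13) with $\kappa=1/2$. It also satisfies $\sum_t\|d_t\|^2\le2\eta$.

Parallel LLD with the template $(a,\dots,a)$ is gradient descent with $\eta=a\mu m$. Since $|\ell''|\le1/(4\mu)$, the requirement $a\sum_i\|x_i\|^2\le2$ of [11] gives $\eta\Lambda\le1/2$. Sequential LLD with the templates $ae_1,\dots,ae_n$ updates the coordinate with the largest partial derivative. It satisfies (13) with $\kappa=1/(2\sqrt n)$ and $\eta=a\mu m/n$. In both cases we assume $a\mu m\le K$.

## 3. Generalization analysis

We need deviation bounds that shrink with $\Delta$ and lose no logarithm. We write $\hat E$ for the sample mean, and begin with a standard chaining estimate.

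**Lemma 3.1:** *Let $F_a(x,y)$ depend continuously on an index $a$ that ranges over a subset of the unit ball of $\mathbb R^d$. Suppose that for all integers $q\ge2$ and all $a,a'$, with $r=\|a-a'\|$,*

$$E|F_a|^q\le q!\,\nu\,\Gamma^{q-2},\qquad E|F_a-F_{a'}|^q\le q!\,\nu r\,(\Gamma r)^{q-2}.$$

*Then for $N\ge d$, with probability at least $1-e^{-N}$,*

$$\sup_a|\hat EF_a-EF_a|\le C\big(\sqrt{\nu N/m}+\Gamma N/m\big).$$

**Proof:** Bernstein's inequality [4, Thm. 2.10] states that if $E|X|^q\le q!\nu\Gamma^{q-2}$ for all $q\ge2$, then $|\hat EX-EX|\le2\sqrt{\nu S/m}+\Gamma S/m$ with probability at least $1-2e^{-S}$.

For $j\ge0$ take a $2^{-j}$-net of the index set with at most $(3\cdot2^j)^d$ points. For $j\ge1$ link each point of this net to a nearest point of the previous net. Apply the inequality with $S=4(j+1)N$ to the points of level 0 and to the links of each level $j$. The failure probabilities sum to at most $e^{-N}$. Level $j$ contributes at most $C(j+1)2^{-j/2}(\sqrt{\nu N/m}+\Gamma N/m)$, which is summable. ∎

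**Lemma 3.2:** *Let $D\in(0,4]$ and $\alpha\in(0,1/4]$ satisfy $N:=\alpha^2Dm\ge n$. Put $M=32K\ln(1/\alpha)$ and $\rho=\alpha D+\xi M$. With probability at least $1-5e^{-2N}$, whatever the adversary does, every $\lambda$ with $\Delta\le D/2$ satisfies*

$$\big|(\hat L(\lambda)-\hat L_*)-(L(\lambda)-L_*)\big|\le C\rho .\tag{14}$$

*If moreover $\sigma\ge M\alpha D$, then*

$$|(\hat G-G)\cdot\lambda|\le C\rho,\qquad|(\hat G-G)\cdot u|\le C\rho D.\tag{15}$$

**Proof:** We ignore the adversary until the end. Let $\tau=|s|/D$. Suppose that $\|(v,\varsigma)-(u,0)\|\le D$ with $\varsigma>0$, and let $z=v\cdot x/\varsigma$. Then $b=(u-v)/D$ lies in the unit ball and

$$\tau\le|z|+|b\cdot x|.\tag{16}$$

*Four bounded classes.* Consider

$$\ell(yz)-\mathbf 1[ys\le0],\qquad e^{-|z|},\qquad yz\,w(yz),\qquad w(yz)\,\frac{ys}D\,\mathbf 1[\tau\le M].$$

Set $M'=1$ for the first three and $M'=M$ for the last. We index each class by $(\bar\lambda-(u,0))/D$, where $\Delta\le D$ and $\sigma\ge M'\alpha D$. Up to a term free of $\lambda$, each function has the form $F_\lambda=\phi(yz)\psi(x,y)$ with

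$$|\phi|\le C,\qquad|\phi'(z)|\le Ce^{-|z|/2},\qquad|\psi|\le\min(M',1+\tau).$$

We have $E|F_\lambda|^q\le q!\,C^qD$. For the first class this follows from (5), because $|F_\lambda|\le C\min(1,e^{-\zeta})$. For the others it follows from (16) and (4), because $|F_\lambda|\le Ce^{-|z|/2}(1+\tau)$.

We claim that if $\|\bar\lambda-\bar\lambda'\|=Dr$, then

$$E|F_\lambda-F_{\lambda'}|^q\le q!\,C^q\,Dr\,(r/\alpha)^{q-2}.\tag{17}$$

If $Dr>1$ then $r>1/4$, and (17) follows from the previous bound. Otherwise let $(v,\varsigma)$ traverse the chord from $\bar\lambda$ to $\bar\lambda'$ at constant speed in unit time. Along the chord (16) holds and $\varsigma\ge M'\alpha D$. Also $\|(v,\varsigma)\|\ge1/2$, so $\sigma(v/\varsigma)\le2\varsigma$.

Let $b'=\dot v/(Dr)$ and $Y=1+|z|+|b\cdot x|+|b'\cdot x|$. Then $|\dot z|\le DrY/\varsigma$ and $1+\tau\le Y$. We bound one factor of the increment of $\phi$ by $C$ and apply Jensen's inequality to the other $q-1$ factors. This gives

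$$E|F_\lambda-F_{\lambda'}|^q\le C^qM'^{\,q-2}\int_0^1\Big(\frac{Dr}\varsigma\Big)^{q-1}E\big[e^{-|z|/2}Y^{q+1}\big].$$

Since $Y^{q+1}\le(q+1)!\,(4K)^{q+1}e^{Y/4K}$, the last expectation is at most $q!\,C^q\varsigma$ by (4). As $M'D/\varsigma\le1/\alpha$, (17) follows.

We apply Lemma 3.1 with $\nu=CD$, $\Gamma=C/\alpha$ and $2N$ in place of $N$. It bounds the deviations of all four classes by $C\alpha D$. This proves the first part of (15), and (14) for $\sigma\ge\alpha D$.

*Long vectors.* If $\sigma(\lambda)<\alpha D$, shrink $\lambda$ to a non-negative multiple $\lambda'$ with $\sigma(\lambda')=\alpha D$. Then $\Delta(\lambda')\le D/2+2\alpha D\le D$, and

$$|\ell(y\lambda\cdot x)-\ell(y\lambda'\cdot x)|\le Ce^{-|\lambda'\cdot x|}.$$

The expectation of the right side is at most $C\alpha D$ by (4). So is its sample mean, by the bound for the second class. This proves (14) in general.

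*The tail of $\hat G\cdot u$.* The fourth class omits the examples with $\tau>M$. Define

$$H_b=\mathbf 1[\tau>M]\,\big(e^{-\tau/4}+(|b\cdot x|-\tau/4)_+\big).$$

By (16), $|z|\ge\tau/2$ when $|b\cdot x|\le\tau/2$. In the opposite case $\tau\le4(|b\cdot x|-\tau/4)$. Hence $w(yz)\,\tau\,\mathbf 1[\tau>M]\le CH_b$.

Let $\Phi_b=\exp((|b\cdot x|-\tau/4)/4K)$. For $q\ge1$,

$$H_b^q\le q!\,C^q\,\Phi_b\mathbf 1[\tau>M],\qquad|H_b-H_{b'}|^q\le|(b-b')\cdot x|^q(\Phi_b+\Phi_{b'}).$$

We apply (4) to the vector $u/D$ and obtain

$$EH_b^q\le q!\,C^qDe^{-M/32K}=q!\,C^q\alpha D,\qquad E|H_b-H_{b'}|^q\le q!\,(C\|b-b'\|)^qD .$$

A fifth application of Lemma 3.1 gives $\sup_b\hat EH_b\le C\alpha D$. The second part of (15) follows.

Finally, the adversary changes the sample mean of each bounded class by at most $C\xi M$, and $H_b$ does not involve the labels. ∎

We now combine the scales. For $\delta\in(0,1)$ let

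$$\epsilon_*=\frac{n+\ln(1/\delta)}{h^2m}+\frac{\xi\ln(2/h)}h .$$

**Corollary 3.3:** *There are constants $c_0,C_1,C_2$ such that, for $\epsilon_*\le\epsilon\le c_0$, the following holds with probability at least $1-\delta$. The function $\mathcal E=\hat L-\hat L_*+C_1h\epsilon$ satisfies*

$$ch(\Delta+\epsilon)\le\mathcal E(\lambda)\le Ch(\Delta+\epsilon)\quad\text{for all }\lambda.\tag{18}$$

*If $\sigma^4\ge C_2\,\epsilon\,\Delta^3$, and $\hat L(\lambda)\le\hat L(\lambda_0)$ for some $\|\lambda_0\|\le K$, then*

$$\hat G\cdot u\ge ch\sigma\Delta,\qquad|\hat G\cdot\lambda|\le Ch\sigma .\tag{19}$$

**Proof:** Apply Lemma 3.2 at every scale $D=4\cdot2^{-j}\ge64\epsilon$, with $\alpha=h(\epsilon/D)^{1/3}$. Then $N\ge(n+\ln(1/\delta))(D/\epsilon)^{1/3}$, so the failure probabilities sum to at most $\delta$. Also $\xi M\le Ch\epsilon\ln(D/\epsilon)\le C\alpha D$, so $\rho\le C\alpha D$.

Given $\lambda$, use the smallest scale with $D\ge2\Delta$. The deviation in (14) is then at most $Ch\epsilon^{1/3}(\Delta+\epsilon)^{2/3}$. Young's inequality and (10) give (18).

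If $\hat L(\lambda)\le\hat L(\lambda_0)$, the same bound gives $L(\lambda)\le L(\lambda_0)+Ch\epsilon^{1/3}$. We have $\Delta(-\lambda_0)\ge\sigma(\lambda_0)\ge1/2K$. So (11) yields $\Delta(-\lambda)\ge c$ when $c_0$ is small, and (9) yields $G\cdot u\ge ch\sigma\Delta$.

If $\sigma^4\ge C_2\epsilon\Delta^3$ with $C_2\ge64$, then $\Delta\ge\sigma\ge C_2\epsilon$ and $D\le4\Delta$. Moreover $(\epsilon/\Delta)^{1/4}\Delta\le C_2^{-1/4}\sigma$. Therefore

$$\alpha D\le CC_2^{-1/4}h\sigma,\qquad M\alpha D\le C\alpha^{3/4}D\le CC_2^{-1/4}\sigma .$$

For large $C_2$ the second inequality allows us to use (15). The first then gives (19). ∎

## 4. Convergence analysis

Corollary 3.3 says nothing about the gradient at a vector that is long and points in a poor direction. We now show that a descent sequence never visits such a vector.

**Theorem 4.1:** *Assume the model of Sec. 2 with (A) or (B). There is a constant $C$, depending only on $K$, with the following property. If $\epsilon_*\le\epsilon\le e^{-C/\kappa}$, then with probability at least $1-\delta$, whatever the adversary does, every $(\kappa,\eta)$-descent sequence satisfies*

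$$\mathrm{err}(\lambda_t)\le C\epsilon\qquad\text{for all }\ t\ge\frac{C}{\eta h\epsilon^3}.$$

**Proof:** We work on the event of Corollary 3.3, and write $\sigma_t,\Delta_t,\mathcal E_t$ for the values at $\lambda_t$. Call a time $t$ *resolved* if $\sigma_t^4\ge C_2\epsilon\Delta_t^3$. Call it *aligned* if $\Delta_t\le B\sigma_t$, where $B\ge4K$ is a large constant. Time 0 is aligned.

At a resolved time, (19) and $\|u-\sigma_t\lambda_t\|\le\Delta_t$ give

$$g_t\Delta_t\ \ge\ \hat G(\lambda_t)\cdot(u-\sigma_t\lambda_t)\ \ge\ ch\sigma_t\Delta_t-Ch\sigma_t^2 .$$

We fix $B$ so large that $g_t\ge ch\sigma_t$ whenever $t$ is resolved but not aligned. The function $1/\sigma$ is 1-Lipschitz, so $\ln(\sigma_t/\sigma_{t+1})\le\sigma_t\|d_t\|\le2K$ for every $t$. By (13), at a time that is resolved but not aligned,

$$\mathcal E_t-\mathcal E_{t+1}\ \ge\ c\kappa h\,\ln(\sigma_t/\sigma_{t+1}).\tag{20}$$

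At such times any growth of the norm must be paid for by a decrease of the loss.

Let $T\le\infty$ be the first aligned time with $\sigma_T\le C_3\epsilon$, where $C_3\ge1$ is chosen below. We prove by induction that every $t<T$ is resolved.

Let $t_0\le t$ be the last aligned time and put $\varsigma=\sigma_{t_0}$, so that $\varsigma>C_3\epsilon$. By (18), $\mathcal E_{t_0}\le Ch\varsigma$. Since $\mathcal E$ does not increase, (18) also gives $\Delta_t\le C\varsigma$. The times strictly between $t_0$ and $t$ are not aligned, and by induction they are resolved. We sum (20) over these times and use $\mathcal E\ge0$. The step at $t_0$ itself reduces $\sigma$ by at most a constant factor. Hence $\sigma_t\ge c\varsigma e^{-C\varsigma/\kappa}$, and

$$\sigma_t^4/\Delta_t^3\ \ge\ c_4\,\varsigma\,e^{-C_4\varsigma/\kappa},$$

where $c_4$ and $C_4$ do not depend on $C_3$.

If $\varsigma\le\kappa$, the right side is at least $c_4e^{-C_4}C_3\epsilon$. We choose $C_3$ so that this is at least $C_2\epsilon$. If $\kappa<\varsigma\le1$, the right side is at least $c_4\kappa e^{-C_4/\kappa}$. This is at least $C_2\epsilon$ by the assumption $\epsilon\le e^{-C/\kappa}$. The induction is complete.

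For $t<T$ we now have $\Delta_t\ge\sigma_t\ge\epsilon$. By (19) and (18), $g_t\ge ch\sigma_t\Delta_t\ge c\epsilon\,\mathcal E_t$. Then (13) gives $1/\mathcal E_{t+1}\ge1/\mathcal E_t+c\eta\epsilon^2$. Since $\mathcal E\ge ch\epsilon$ everywhere, $T\le C/(\eta h\epsilon^3)$.

For $t\ge T$ we have $\mathcal E_t\le\mathcal E_T\le Ch\epsilon$. By (18) and (5), $\mathrm{err}(\lambda_t)\le C\Delta_t\le C\epsilon$. ∎

**Corollary 4.2:** *Run gradient descent, or parallel LLD, with a stable step size $\eta$ from any $\|\lambda_0\|\le K$.*

*(a) In the model of Sec. 2 with (A) or (B), with probability at least $1-\delta$, we have $\mathrm{err}(\lambda_t)\le C\epsilon_*$ for all $t\ge C/(\eta h\epsilon_*^3)$.*

*(b) Let $(x,y)$ have any distribution whose marginal satisfies (3). Let $\mathrm{opt}=P(y\ne\mathrm{sign}(u\cdot x))$ for a unit vector $u$. With probability at least $1-2\delta$, for all $t\ge Cm^3/\eta$,*

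$$P(y\lambda_t\cdot x\le0)\le C\Big(\mathrm{opt}+\frac{n+\ln(1/\delta)}m\Big).$$

**Proof:** For (a), take $\kappa=1/2$ and $\epsilon=\epsilon_*$. If $\epsilon_*$ exceeds the constant $e^{-2C}$ of the theorem, the claim is trivial after enlarging $C$.

For (b), take $h=1$ and attribute all disagreements with $u$ to the adversary. By Bernstein's inequality their fraction is at most $2\,\mathrm{opt}+C\ln(1/\delta)/m$ with probability at least $1-\delta$. Now apply (a). ∎

## 5. A critical noise rate

We first record the standard argument that Corollary 4.2(a) cannot be improved for $\xi=0$.

**Lemma 5.1:** *Let $x\sim N(0,I)$ and let the noise be uniform with $h\le1/2$. Every learner has, for some target, error at least $c\min(1,n/(h^2m))$ with probability at least $1/6$.*

**Proof:** Let $\theta=\min(1,(n-1)/(2h^2m))$. A spherical cap of angular radius $\theta$ contains $8^{n-1}$ targets at pairwise angles at least $c\theta$. The Kullback–Leibler divergence between the sample distributions of any two is at most

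$$m\,\frac{2\theta}\pi\,h\ln\frac{1+h}{1-h}\le n-1 .$$

By Fano's inequality, the target is misidentified with probability at least $1-(1+\ln2)/\ln8>1/6$. ∎

For $h>1/2$ the noise-free lower bound of order $n/m$ [13] applies, since a learner can add noise by itself.

By (B), the fast rate holds for Gaussian instances whenever $p<p^*_\mu$. The next theorem shows that this threshold is exact.

**Theorem 5.2:** *Let $n\ge4$, $x\sim N(0,I)$ and $\xi=0$, and let the noise be uniform with rate $p\in(0,1/2)$. If $m\ge Cn$, each of the following holds with probability at least $3/4$. Here the constants also depend on $p$ and on the loss.*

*(a) If $p>p_\mu^*$, then gradient descent on $\hat L$ with a stable step size and $\|\lambda_0\|\le K$ has $\liminf_t\mathrm{err}(\lambda_t)\ge c\sqrt{n/m}$.*

*(b) Let $\varphi$ be convex and bounded below, with a Lipschitz derivative and $\varphi'(0)<0$. Then every minimizer of $\hat E\varphi(y\lambda\cdot x)$ has error at least $c\sqrt{n/m}$.*

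**Proof:** We first bound the norm by a constant $B$. By Lemma 3.1, the sample mean of a Lipschitz function of $y\lambda\cdot x$ is within $C\sqrt{n/m}$ of its expectation, uniformly over a fixed ball, with probability at least $0.95$.

In case (a), Eq. (7) gives

$$G\cdot\lambda\le E\big[k(z)|z|\big(h-\beta\tanh(|z|/2)\big)\big].$$

By (8), $\|\lambda\|$ times the right side tends to $\sqrt{2/\pi}\,(h-h_\mu)\int_0^\infty k(z)z\,dz<0$ as $\|\lambda\|\to\infty$. So there is a constant $r_0\ge K$ such that, for $m\ge Cn$,

$$\hat G\cdot\lambda\le0\quad\text{on the shell }\ r_0\le\|\lambda\|\le B:=r_0+2\sqrt{2K}.$$

We have $\|\lambda_{t+1}\|^2=\|\lambda_t\|^2+2\eta\,\hat G(\lambda_t)\cdot\lambda_t+\|d_t\|^2$ and $\sum_t\|d_t\|^2\le2K$. The iterates therefore enter the shell with norm at most $r_0+\sqrt{2K}$ and never cross it.

In case (b), $\varphi(z)\ge\inf\varphi+|\varphi'(0)|\max(-z,0)$. Also $E\max(-yz,0)\ge pE|z|$. By homogeneity, $\hat E\varphi(yz)\ge\inf\varphi+c\|\lambda\|$ for all $\lambda$. Comparison with $\lambda=0$ bounds the norm of every minimizer.

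We now show that a bounded vector with a small gradient is inaccurate. In case (b) let $w=-\varphi'$, and define $\hat G$ accordingly. The component of $\hat G(Ru)$ orthogonal to $u$ is

$$Y(R)=\frac1m\sum_iw(Ry_is_i)\,y_ix_i^\perp .$$

Given the pairs $(s_i,y_i)$, the vector $\sqrt m\,Y(R)$ is centered Gaussian in dimension $n-1$, with variance $\hat Ew(Rys)^2$ in each direction. With probability at least $0.95$ this variance is at least $c$ for all $|R|\le B$. The reason is that $w(0)>0$ and a constant fraction of the $|s_i|$ are small.

Next, $E\int_{-B}^B\|Y'\|^2dR\le Cn/m$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $0.95$,

$$\|Y(R)-Y(R')\|\le C\sqrt{|R-R'|\,n/m}\qquad\text{for all }R,R'\in[-B,B].$$

Suppose that $\|Y(R)\|\le a\sqrt{n/m}$ for some $|R|\le B$. Then $\|Y\|\le Ca\sqrt{n/m}$ at a point of a grid with spacing $a^2$. By the Gaussian small-ball bound this has probability at most $Ca^{-2}(Ca)^{n-1}$. Since $n\ge4$, this is below $0.05$ for a small constant $a$.

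Finally, $\|\frac1m\sum_ix_ix_i^T\|\le C$ with probability at least $0.95$, and then $\hat G$ is $C$-Lipschitz. Every $\lambda=Ru+v$ with $v\perp u$ and $\|\lambda\|\le B$ therefore satisfies

$$\|\hat G(\lambda)\|\ge a\sqrt{n/m}-C\|v\|,\qquad\mathrm{err}(\lambda)\ge\|v\|/(\pi B).$$

The gradient tends to zero in case (a) and vanishes in case (b). Both claims follow. ∎

## 6. The limiting classifier

In this section the sample is fixed, its labels are arbitrary and $m\ge n$. Constants may depend on the sample and on the run. Put $a_i=y_ix_i$. We call the sample *generic* if it has two properties.

**(G1)** Any $n$ of the $a_i$ are linearly independent.

**(G2)** If $1\le|T|\le n$, and $v\in\mathrm{span}\{a_i:i\in T\}$ has $|v\cdot a_i|=1$ for all $i\in T$, then $|v\cdot a_j|\ne1$ for all $j\notin T$.

By (G1), only finitely many vectors $v$ occur in (G2). Both properties hold almost surely when $x$ has a density.

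**Theorem 6.1:** *Run gradient descent on $\hat L$ with a stable step size on a generic sample. Then either $\lambda_t$ converges to a stationary point, or $\lambda_t/\ln t$ converges to a vector $v\ne0$. For all $\lambda_0$ outside a set of Lebesgue measure zero, such a vector $v$ is the solution of*

$$\min\|v'\|^2\quad\text{subject to}\quad y_i\,v'\cdot x_i\ge1\ \text{ for all }i\in P,$$

*where $P$ is the set of examples that $v$ classifies correctly, and $y_i\,v\cdot x_i<-1$ for every other example.*

**Proof:** A sequence that satisfies the first inequality of (13) for an analytic function, and that moves only when the function decreases, either converges or tends to infinity in norm [1, Thm. 3.2]. Since $g_t\to0$, a finite limit is stationary. We assume from now on that $\|\lambda_t\|\to\infty$.

We use the following tail estimates. As $z\to\pm\infty$, up to factors $1+O(e^{-|z|})$,

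$$w(z)= c_\pm e^{-|z|},\qquad \ell(z)-\mathbf 1[z<0]=\pm w(z),\qquad \ell''(z)=\pm w(z).\tag{21}$$

*Step 1: the rate.* Let $\gamma(\lambda)=\min_i|\lambda\cdot a_i|$. By genericity, at most $n$ indices attain this minimum when $\lambda\ne0$. By compactness of the sphere, all but $n$ of the values $|\lambda\cdot a_i|$ exceed $\gamma(\lambda)+c\|\lambda\|$. With (G1) this gives $\|\hat G(\lambda)\|\asymp e^{-\gamma(\lambda)}$ for large $\|\lambda\|$. Hence $\gamma(\lambda_t)\to\infty$. Since $d_t\to0$, the signs $\chi_i=\mathrm{sign}(\lambda_t\cdot a_i)$ are eventually constant.

Put $q_{i,t}=\frac\eta mw(\lambda_t\cdot a_i)$ and $f_t=\eta(\hat L(\lambda_t)-\lim_j\hat L(\lambda_j))\ge0$. By (21),

$$d_t=\sum_iq_{i,t}a_i,\qquad f_t=\sum_i\chi_iq_{i,t}+O(\|d_t\|^2),\qquad f_t-f_{t+1}=\|d_t\|^2+O(\|d_t\|^3).$$

In particular $f_t=O(\|d_t\|)$. Along the next unit of path length $\gamma$ changes by $O(1)$, so $f$ decreases by at least $c\|d_t\|$. Thus $f_t\asymp\|d_t\|$, and $1/f_{t+1}-1/f_t\asymp1$. We conclude that $f_t\asymp\|d_t\|\asymp1/t$ and $\gamma(\lambda_t)=\ln t+O(1)$.

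*Step 2: the direction.* The sequences $F_t=tf_t$, $v_t=td_t$ and $\theta_t=\lambda_t/\ln t$ are bounded, and

$$F_{t+1}-F_t=\frac{F_t-\|v_t\|^2}t+O(t^{-2}),\qquad\theta_{t+1}-\theta_t=\frac{v_t-\theta_t}{t\ln t}+O(t^{-2}).\tag{22}$$

By (21), $tq_{i,t}(|\lambda_t\cdot a_i|-\ln t)=O(1)$. Hence $\theta_t\cdot v_t=F_t+O(1/\ln t)$. The bounded sequence $\Psi_t=\frac12\|\theta_t\|^2+F_t/\ln t$ therefore satisfies

$$\Psi_{t+1}-\Psi_t=-\frac{\|v_t-\theta_t\|^2}{t\ln t}+O\Big(\frac1{t\ln^2t}\Big).$$

It follows that $\sum_t\|v_t-\theta_t\|^2/(t\ln t)<\infty$.

Let $v$ be an accumulation point of $\theta_t$. Then $\min_i\chi_i\,v\cdot a_i=1$. Let $T$ be the set of minimizers, so that $1\le|T|\le n$. By (22), the times at which $\theta_t$ lies in any given neighborhood of $v$ have infinite total weight $\sum1/(t\ln t)$. So $\theta_t\to v$ and $v_t\to v$ along a common subsequence. Along it $tq_{i,t}\to0$ for $i\notin T$, and therefore

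$$v=\sum_{i\in T}\alpha_ia_i,\qquad\alpha_i\ge0.\tag{23}$$

Thus $v$ is one of the finitely many vectors in (G2). Since $\theta_{t+1}-\theta_t\to0$, the whole sequence converges to $v$. Applying (G2) to subsets of $T$ shows that every $\alpha_i$ in (23) is positive. We set $\alpha_i=0$ for $i\notin T$.

*Step 3: the weights.* For $i\notin T$ we now have $tq_{i,t}=O(t^{-c})$, so $v\cdot v_t=F_t+O(t^{-c})$. By (22), the sequence $\Phi_t=F_t+v\cdot(\lambda_t-v\ln t)$ satisfies

$$\Phi_{t+1}-\Phi_t=-\|v_t-v\|^2/t+O(t^{-1-c}).$$

Since $\Phi_t=o(\ln t)$, we have $v_t\to v$ along a subsequence. On that subsequence $tq_{i,t}\to\alpha_i>0$ for $i\in T$, by (G1). So $\lambda_t\cdot a_i-\chi_i\ln t$ is bounded there, and by (23) so is $\Phi_t$. Hence $\sum_t\|v_t-v\|^2/t<\infty$. As $\|v_{t+1}-v_t\|=O(1/t)$, we obtain $v_t\to v$, and so $tq_{i,t}\to\alpha_i$ for all $i$.

*Step 4: misclassified support vectors are unstable.* If $\chi_i=1$ for all $i\in T$, then (23) is the optimality condition of the stated program, and $v\cdot a_i<-1$ for $i\notin P$. It remains to show that each of the other possible limits $v$ is reached only from a null set.

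For such a $v$, the matrix $H=\sum_i\chi_i\alpha_ia_ia_i^T$ has a negative eigenvalue, by (G1). Let $-\nu$ be the negative eigenvalue closest to zero. Consider the runs with limit $v$ that, for all $t\ge N$ and all $i$, have signs $\chi_i$ and satisfy $|tq_{i,t}-\alpha_i|\le\epsilon_0$. Let $U_N$ be the set of their values $\lambda_N$. By (21), if $\epsilon_0$ is small and $N\ge\|H\|$ is large, the difference $e_t$ of two such runs satisfies

$$e_{t+1}=\Big(I-\frac{H+E_t}t\Big)e_t,\qquad\|E_t\|\le\nu/4,\qquad t\ge N.$$

Write $e=e^-+e^+$, where $e^-$ is the projection on the negative eigenspace of $H$. If $\|e_t^-\|\ge\|e_t^+\|$, then

$$\|e_{t+1}^-\|\ \ge\ \Big(1+\frac\nu{2t}\Big)\|e^-_t\|\ \ge\ \|e_{t+1}^+\| .$$

So if this condition held at $t=N$ with $e_N\neq0$, the difference would grow at least like $t^{\nu/2}$. This contradicts $e_t=O(\ln t)$.

Distinct points of $U_N$ therefore satisfy $\|e^-\|<\|e^+\|$. Hence $U_N$ lies on a Lipschitz graph over a proper subspace, and it is a null set. Since $\eta\Lambda<1$, the gradient step is a diffeomorphism, so the starting points that lead to $U_N$ form a null set as well. By Step 3, the union of these sets over $N$ contains every starting point with limit $v$. ∎

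Thus a diverging run, from almost every start, chooses a set of examples to discard and returns the hard-margin SVM of the rest. Under the assumptions of Corollary 4.2(a), with probability at least $1-\delta$ this classifier has error at most $C\epsilon_*$.
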